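# Ranking Is Not Enough: Fourth-Root Regret for Constrained Contextual Bandits with Rare Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regret of budget-constrained contextual bandits depends on the context distribution. Wu, Srikant, Liu and Jiang obtained logarithmic regret by learning only the ranking of the expected rewards, with constants that diverge when a context is rare. We show that no algorithm can remove this dependence, and we determine its order. For unit-cost systems with a known context distribution and constant reward gaps, the minimax regret against the oracle is $\min\{T^{1/4},\pi_{\min}^{-1/2}\}$ up to a factor $O(\log^2T)$, where $\pi_{\min}$ is the smallest context probability. The lower bound needs only three contexts and one action, and holds even if the ranking is given. To attain this rate, the agent must spend budget on a context that it knows to be the worst. The upper bound rests on a smoothness property of the oracle's value that is uniform in the context distribution.

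## 1 Introduction

In a contextual bandit, the agent sees a context before each decision. With $J$ contexts, $K$ actions and reward gaps at least $\Delta$, running UCB [1] in each context gives regret $O(JK\Delta^{-1}\log T)$. This bound does not involve the context distribution: a rare context is learned slowly, but it also matters little.

A budget, however, makes the contexts compete. Wu, Srikant, Liu and Jiang [2] observed that an Adaptive Linear Programming (ALP) rule needs only the ranking of the expected rewards. Their UCB-ALP algorithm has $O(\log T)$ regret away from certain boundary budgets. Arlotto and Gurvich [3] obtained bounded regret at all budgets when the rewards are known (see also [4]). For unknown, separated rewards and one action per context, Vera, Banerjee and Gurvich [5] obtained $O(\log T)$ regret at all budgets. Xu [6] recently proved a polylogarithmic bound for several resources under a non-degeneracy assumption.

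The constants in these results depend on the context distribution, and their method cannot avoid this. They compare the agent with a linear program or with the hindsight optimum. An example of Kleinberg [3, Lemma 1] shows that, at horizons of order $\pi_{\min}^{-2}$, the oracle itself falls short of these benchmarks by $\Omega(1/\pi_{\min})=\Omega(\sqrt T)$. That example involves no learning, and neither do later lower bounds of the same kind [7, 8]. They do not bound the regret as defined in [2], which is measured against the oracle. To our knowledge, the worst case of this regret over context distributions, for constant gaps, was only known to lie between $\Omega(\log T)$ and $\tilde O(\sqrt T)$.

In this paper, we show that it is $\tilde\Theta(T^{1/4})$, and more precisely $\tilde\Theta(\min\{T^{1/4},\pi_{\min}^{-1/2}\})$.

Our lower bound uses the context distribution of Kleinberg's example, in which a context of small probability $\gamma$ is ranked between two frequent ones. The oracle's decision on the rare context depends on the numerical reward of the worst context. We show that an error $\epsilon$ in this reward costs order $\epsilon^2/\gamma$, whereas removing the error costs order $1/\epsilon^2$. A similar balance appears in dynamic pricing [9], and the value of sampling clearly suboptimal actions is known in linear bandits [10]. Here the rewards share no parameter, and the effect comes from the budget alone.

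A matching algorithm must track the dynamic program (DP) of the oracle more closely than the usual benchmarks do. Wu et al. [2] name the effect of estimation errors on the DP as a main obstacle to using it. We bound this effect by a change of measure in the martingale dual of the DP. Such duals are standard [11], and the recursion for the oracle's prices goes back to Derman, Lieberman and Ross [12].

Section 3 studies the oracle. Sections 4 and 5 give the lower and upper bounds. Complete proofs are in the appendices.

## 2 System Model

We use the unit-cost model of [2]. Contexts $X_1,\dots,X_T$ are i.i.d. on $\{1,\dots,J\}$ with known probabilities $\pi_j\ge\pi_{\min}>0$. After seeing $X_t=j$, the agent may *serve* it with an action $k\in\{1,\dots,K\}$. This costs one unit and yields an independent, observed reward in $[0,1]$ with unknown mean $u_{j,k}$. Otherwise the agent *skips* it (action $0$, with $u_{j,0}=0$), and no reward is observed. At most $B=\rho T$ contexts may be served, where $\rho\in(0,1)$ is fixed and $B$ is an integer.

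The oracle is the best online algorithm that knows the $u_{j,k}$. The regret $R_\Gamma(T,B)$ is its expected total reward minus that of the algorithm $\Gamma$.

Let $k_j^*$ be the best action under context $j$, and $u_j^*$ its mean. An instance is *$\Delta$-separated* if $|u_j^*-u_{j'}^*|\ge\Delta$ for $j\ne j'$, and $u_j^*-u_{j,k}\ge\Delta$ for all $k\neq k_j^*$, including $k=0$.

In round $t$, we write $b_t$ for the budget before the decision, $s=T-t$ for the number of later rounds, and $a_t$ for the indicator of serving. The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and may change between occurrences. The norm $\|\cdot\|$ is the maximum norm.

## 3 Prices of the Oracle

For context values $w\in[0,\infty)^J$, let $W=w_{X_1}$. Let $V_s(b;w)$ be the optimal expected value with $s$ rounds and budget $b$, so that the oracle earns $V_T(B;u^*)$. By [2, Lemma 1],
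$$V_s(b;w)\le s\,v(b/s;w),\qquad v(r;w)=\max\Big\{\sum_jp_j\pi_jw_j:\ \sum_jp_j\pi_j\le r,\ p\in[0,1]^J\Big\}.\tag{1}$$

### 3.1 Regret in Terms of Prices

For $w\in[0,1]^J$, define the *price* $m_s(b;w)=V_s(b;w)-V_s(b-1;w)$ for $b\ge1$, and $m_s(b;w)=1$ for $b\le0$. We omit $w$ when it is clear. The *loss* in round $t$ is
$$\ell_t(w)=\big(w_{X_t}-m_s(b_t)\big)^+-a_t\big(w_{X_t}-m_s(b_t)\big)\in[0,1].$$

**Lemma 1.** *Let $w\in[0,1]^J$.*

*1) The price is nonincreasing in $b$, lies in $[0,1]$, and satisfies $m_{s+1}(b)=\mathbb E\,\mathrm{med}\{m_s(b),W,m_s(b-1)\}$, where $\mathrm{med}$ is the median of three numbers.*

*2) For any algorithm, conditionally on the history before round $t'$,*
$$V_{T-t'+1}(b_{t'})-\mathbb E\sum_{t\ge t'}a_tw_{X_t}=\mathbb E\sum_{t\ge t'}\ell_t(w).$$

*3) For $x\in[0,1]$,*
$$(m_s(b)-x)^+\le(1-x)\,\mathbb P\{\mathrm{Bin}(s,\mathbb P\{W>x\})\ge b\},$$
$$(x-m_s(b))^+\le x\,\mathbb P\{\mathrm{Bin}(s,\mathbb P\{W\ge x\})<b\}.$$

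### 3.2 Sensitivity to Estimation Errors

Small errors in all the rewards have a quadratic effect, at scale $\sqrt T$.

**Lemma 2.** *Let $w\in[0,1]^J$, where $0,w_1,\dots,w_J$ are pairwise at least $\Delta/2$ apart, and let $\|h\|\le\Delta/4$. For every context distribution, $N\ge2$ and $b\ge0$,*
$$V_N(b;w+h)+V_N(b;w-h)-2V_N(b;w)\le C\big(1+\Delta^{-4}\|h\|^2\sqrt N\log^2N\big),$$
*where $C$ is an absolute constant.*

***Sketch of Proof:*** The value is certified by a martingale of prices. We apply a smooth increasing map that sends $w$ to $w\pm h$, and tilt the transition probabilities so that the image is again a martingale. The resulting upper bound is analytic in the size of the perturbation, and its excess over (1) is $O(\sqrt N)$. Cauchy's estimates then bound the second difference. See Appendix B.

Large errors are tolerable if they affect only rare contexts.

**Lemma 3.** *Let $0<\alpha\le1/6$ and $T\ge T_0(J,\alpha)$. Suppose $w,w'\in[0,1]^J$ agree outside a set of contexts of probability $\eta$. If $T/2\le s\le T$ and $2\alpha\le b/s\le1-2\alpha$, then*
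$$|m_s(b;w)-m_s(b;w')|\le2\alpha^{-2}\eta\sqrt T+T^{-2}.$$

The proof is in Appendix C.

## 4 Lower Bound for Three-Context Systems

Take $J=3$, $K=1$ and
$$\pi=(\rho-\gamma/2,\ \gamma,\ 1-\rho-\gamma/2).$$
The cumulative probabilities are $q_1=\rho-\gamma/2$ and $q_2=\rho+\gamma/2$, so this is a non-boundary case in the sense of [2]. Instance $i\in\{0,1\}$ has Bernoulli rewards with means
$$(3/4,\ 1/2,\ \theta_i),\qquad\theta_0=1/4,\quad\theta_1=1/4+\epsilon.$$
For $\epsilon\le1/8$, both instances are $1/8$-separated and have the same ranking.

Let $R_i$ be the regret in instance $i$. Let $N_{\rm low}$ count the rounds in which context 3 is served although $b_t\le(\rho+\sqrt\gamma)s$. The oracle serves context 3 only when $b_t>s$.

**Theorem 1.** *There are $c,\gamma_0>0$, depending only on $\rho$, with the following property. If $\gamma\le\gamma_0$, $T\ge\gamma^{-2}$ and $\sqrt\gamma\le\epsilon\le1/8$, then every algorithm satisfies at least one of:*

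*1) (Wrong price) $\max\{R_0,R_1\}\ge c\,\epsilon^2/\gamma$;*

*2) (Costly exploration) $\mathbb E_0N_{\rm low}\ge c/\epsilon^2$ and $R_0\ge c/\epsilon^2$.*

*In particular, $\max\{R_0,R_1\}\ge c\,\gamma^{-1/2}$ for $\epsilon=\gamma^{1/4}$.*

With $\gamma=T^{-1/2}$, the regret is $\Omega(T^{1/4})$. This does not contradict [2, 5], where $\pi$ is fixed as $T$ grows.

The theorem also limits algorithms that stop exploring once they know the ranking. If $\mathbb E_0N_{\rm low}=O(\log T)$, take $\epsilon^2$ to be a small multiple of $1/\log T$. This excludes alternative 2, so the regret at $\gamma=T^{-1/2}$ is $\Omega(\sqrt T/\log T)$.

***Sketch of Proof:*** When about $\gamma^{-2}$ rounds remain, the two oracles disagree about context 2 on an interval of about $\epsilon/\gamma$ budget levels. Context 2 is too rare for the agent to steer around this interval, and steering with the other contexts is costly. The budget therefore spends about $\epsilon/\gamma^2$ rounds there. Each such round costs order $\gamma\epsilon$ in one of the two instances. Only samples of context 3 tell the instances apart, and each costs a constant. See Appendix D.

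## 5 Explore-and-Price Algorithm

### 5.1 Algorithm

The Explore-and-Price (EP) algorithm uses the parameters
$$\alpha=\tfrac13\min\{\rho,1-\rho\},\qquad T_1=\min\{T,\lceil4\pi_{\min}^{-2}\log T\rceil\},\qquad n=\lceil8\Delta^{-2}T_1^{1/4}\log T\rceil.$$
A context is *open* until each of its actions has been sampled $n$ times, and *closed* afterwards. For an open context, set $\hat w_j=0$. For a closed context, $\hat w_j$ is the largest of the $K$ means of these samples, and serving it means taking the maximizing action.

At the start of round $t$, let $\eta_t$ be the total probability of the open contexts, and let
$$\hat q_j^-=\sum_{j':\hat w_{j'}>\hat w_j}\pi_{j'},\qquad\hat q_j^+=\sum_{j':\hat w_{j'}\ge\hat w_j}\pi_{j'}.$$

> **Algorithm 1 (EP).** In round $t$, let $j=X_t$. Skip if $b_t=0$. Otherwise use the first rule that applies.
>
> 1. If $j$ is open: take a least-sampled action if $t\le\alpha T$, and skip if $t>\alpha T$.
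> 2. If $b_t\ge s(\hat q_j^-+\eta_t)+\sqrt{s\log T}$: serve.
> 3. If $b_t\le s\hat q_j^+-\sqrt{s\log T}$: skip.
> 4. Serve if and only if $\hat w_j\ge m_s(b_t;\hat w)$.

Rules 2 and 3 are budget-ratio rules in the spirit of [3, 4]. The vector $\hat w$ changes at most $J$ times, so computing all prices takes $O(J^2T^2)$ operations.

### 5.2 Regret of EP

**Theorem 2.** *For $T\ge T_0(J,\rho)$ and every $\Delta$-separated instance,*
$$R_{\rm EP}(T,B)\le C\,JK\Delta^{-2}\min\{T^{1/4},\pi_{\min}^{-1/2}\}\log^2T.$$

***Sketch of Proof:*** Draw the exploration samples in advance, and let $\bar w$ be the estimates they would give. Lemma 3 shows that EP is nearly optimal for $\bar w$, even though it sees $\bar w$ only gradually. Before the last $T_1$ rounds, the ranking suffices. In the last $T_1$ rounds, Lemma 2 transfers near-optimality from $\bar w$ to $u^*$. See Appendix E.

Applying Theorem 1 with $\max\{\gamma,T^{-1/2}\}$ in place of $\gamma$ gives the minimax rate.

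**Corollary 1.** *Fix $\rho$, $J\ge3$, $K\ge1$ and $\Delta\le1/8$. For all large $T$ and all $\gamma\in(0,\gamma_0]$, consider the $\Delta$-separated instances with at most $J$ contexts, at most $K$ actions and $\pi_{\min}\ge\gamma$. Their minimax regret is at least $c\min\{T^{1/4},\gamma^{-1/2}\}$ and at most $O(\log^2T)$ times this quantity.*

**Key Insights:** A context of probability $\gamma$ can be handled by its rank until about $\gamma^{-2}$ rounds remain. After that, its remaining arrivals are fewer than the fluctuations of the budget. Whether to serve it then depends on the numerical rewards of the neighboring contexts, which must be measured beforehand.

## 6 Conclusion

Constant reward gaps do not give logarithmic regret uniformly over context distributions once a budget is present. The best uniform rate is $T^{1/4}$, and the best dependence on the rarest context is $\pi_{\min}^{-1/2}$, both up to logarithmic factors. The lower bound also applies to the larger models of [2], with an unknown context distribution or heterogeneous costs. We do not claim a matching upper bound for those models, and we have not determined the logarithmic factor.

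## References

[1] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[2] H. Wu, R. Srikant, X. Liu, C. Jiang. Algorithms with logarithmic or sublinear regret for constrained contextual bandits. *NIPS*, 2015. arXiv:1504.06937.

[3] A. Arlotto, I. Gurvich. Uniformly bounded regret in the multi-secretary problem. arXiv:1710.07719.

[4] A. Vera, S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 2021.

[5] A. Vera, S. Banerjee, I. Gurvich. Online allocation and pricing: Constant regret via Bellman inequalities. arXiv:1906.06361.

[6] Z. Xu. Reoptimization algorithms for contextual bandits with knapsack constraints. arXiv:2608.11383.

[7] O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

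[8] J. Zhang. Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

[9] J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[10] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[11] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[12] C. Derman, G. Lieberman, S. Ross. A sequential stochastic assignment problem. *Management Science*, 1972.

# Appendices

## A Proof of Lemma 1: Properties of Prices

Let $G(x)=\mathbb E(W-x)^+$. Since $G(1)=0$, the Bellman equation reads
$$V_{s+1}(b)=V_s(b)+G(m_s(b)),\qquad b\ge0.\tag{2}$$
For $x\le y$ we have $x+(W-x)^+-(W-y)^+=\mathrm{med}\{x,W,y\}$. Part 1 follows by taking differences in (2) and using induction from $m_0(b)=\mathbf 1(b\le0)$, because the median is monotone in each argument.

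By (2), the conditional expectation of $V_{s+1}(b_t)-a_tw_{X_t}-V_s(b_t-a_t)$ given the past equals that of $\ell_t(w)$. Summing over $t$ gives Part 2.

For Part 3, let $p=\mathbb P\{W>x\}$. The median in Part 1 is always at most $m_s(b-1)$, and it is at most $\max\{m_s(b),x\}$ when $W\le x$. Hence
$$(m_{s+1}(b)-x)^+\le p\,(m_s(b-1)-x)^++(1-p)(m_s(b)-x)^+.$$
The binomial tail satisfies this recursion with equality, so induction gives the first bound. The second is symmetric: the median is always at least $m_s(b)$, and at least $\min\{m_s(b-1),x\}$ when $W\ge x$. ∎

## B Proof of Lemma 2: Smoothness of the Oracle's Value

If $b=0$ or $b\ge N$, the value is linear on $[0,\infty)^J$. Assume therefore that $r=b/N\in(0,1)$ and $h\ne0$. Let $\bar F(y)=\mathbb P\{W>y\}$, and choose $x^*$ with $\mathbb P\{W>x^*\}\le r\le\mathbb P\{W\ge x^*\}$. Then $v(r;w)=G(x^*)+rx^*$.

The vectors $w$ and $w\pm h$ are nonnegative and admit a common ordering, so they share an optimizer in (1). Thus
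$$v(r;w+h)+v(r;w-h)=2v(r;w).\tag{3}$$

**Step 1: A martingale of prices.** Define a Markov chain with $\beta_0=b$ as follows. Put $\lambda_i=m_{N-i}(\beta_i)$ and
$$\lambda_i^-=m_{N-i}(\beta_{i-1}),\qquad\lambda_i^+=m_{N-i}(\beta_{i-1}-1).$$
Let $p_i$ be the average of $\bar F$ on $[\lambda_i^-,\lambda_i^+]$, or $0$ if this interval is a point. Let $\beta_i=\beta_{i-1}-1$ with probability $p_i$, and $\beta_i=\beta_{i-1}$ otherwise. The chain stays nonnegative.

Lemma 1 gives $\lambda_{i-1}=p_i\lambda_i^++(1-p_i)\lambda_i^-$. Thus $\lambda_i$ is a martingale in $[0,1]$ with conditional variances
$$\sigma_i^2=(\lambda_i^+-\lambda_{i-1})(\lambda_{i-1}-\lambda_i^-),\qquad\mathbb E\sum_i\sigma_i^2\le1/4.$$

Let $S_s(\beta)=V_s(\beta)-\beta m_s(\beta)$. For $\beta\ge1$ this also equals $V_s(\beta-1)-(\beta-1)m_s(\beta)$. Applying (2) at $\beta_{i-1}-1$ yields
$$S_{N-i+1}(\beta_{i-1})=G(\lambda_i^+)+\mathbb E[S_{N-i}(\beta_i)\mid\beta_{i-1}],$$
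and both sides vanish if $\beta_{i-1}=0$. Since $S_0=0$, we get $V_N(b;w)=b\lambda_0+\mathbb E\sum_iG(\lambda_i^+)$.

For a bounded function $\psi$ on $[0,1]$, define
$$\Phi(\psi)=\sum_{i=1}^N\Big[\int_{x^*}^{\lambda_{i-1}}(r-\bar F)\psi\,dy-\int_{\lambda_{i-1}}^{\lambda_i^+}\bar F\psi\,dy\Big].$$
Since $b\lambda_0=r\sum_i\mathbb E\lambda_{i-1}$ and $G(x)=\int_x^1\bar F$,
$$V_N(b;w)=Nv(r;w)+\mathbb E\,\Phi(1).\tag{4}$$

Denote the two integrals for $\psi=1$ by $H_i$ and $A_i$. Both lie in $[0,1]$, and both integrands have constant sign. Hence $|\Phi(\psi)|\le\|\psi\|\,\Xi$, where $\Xi=\sum_i(H_i+A_i)$.

As $\bar F$ is nonincreasing, $A_i\le p_i(\lambda_i^+-\lambda_{i-1})\le\sigma_i/2$. By Cauchy–Schwarz, $\mathbb E\sum_iA_i\le\sqrt N/4$. By (1) and (4), $\mathbb E\sum_iH_i\le\mathbb E\sum_iA_i$. Consequently,
$$\Xi\le2N,\qquad\mathbb E\,\Xi\le\sqrt N/2,\qquad Nv(r;w)-V_N(b;w)\le\sqrt N/4.\tag{5}$$

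**Step 2: An upper bound for transformed values.** Let $\varphi$ be smooth on $[0,1]$, with $\varphi(0)=0$ and $1/2\le\varphi'\le3/2$. Put $\tilde w_j=\varphi(w_j)$. For $x\ge0$, let
$$\tilde S_s(x)=\max_{\beta\ge0}\{V_s(\beta;\tilde w)-\beta x\}.$$
This function is convex, and $\tilde S_0=0$. Let $Q$ be the law of the chain when $p_i$ is replaced by the $\tilde p_i$ satisfying
$$\varphi(\lambda_{i-1})=\tilde p_i\varphi(\lambda_i^+)+(1-\tilde p_i)\varphi(\lambda_i^-),$$
with $\tilde p_i=0$ if $\lambda_i^-=\lambda_i^+$. Under $Q$, $\varphi(\lambda_i)$ is a martingale in $[0,3/2]$ with conditional variances at least $\sigma_i^2/4$. Hence $\mathbb E_Q\sum_i\sigma_i^2\le9/4$.

Fix $i$ and $\beta_{i-1}$, and let $Z=\varphi(\mathrm{med}\{\lambda_i^-,W,\lambda_i^+\})$. The median has mean $\lambda_{i-1}$ and variance at most $\sigma_i^2$. By Taylor's theorem,
$$e_i:=|\mathbb EZ-\varphi(\lambda_{i-1})|\le\|\varphi''\|\sigma_i^2/2.$$
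Take a convex combination $Z'$ of $Z$ and one endpoint of $[\varphi(\lambda_i^-),\varphi(\lambda_i^+)]$ such that $\mathbb EZ'=\varphi(\lambda_{i-1})$. Then $\mathbb E|Z'-Z|=e_i$.

For any budget $\beta$, let $a\in\{0,1\}$ be the optimal first decision for $\tilde w$. We have
$$V_{N-i+1}(\beta;\tilde w)-\beta\varphi(\lambda_{i-1})=\mathbb E\big[a(\varphi(W)-Z')+V_{N-i}(\beta-a;\tilde w)-(\beta-a)Z'\big].$$
The right side is at most $\mathbb E(\varphi(W)-Z)^++e_i+\mathbb E\tilde S_{N-i}(Z')$. Also, $(\varphi(W)-Z)^+=(\varphi(W)-\varphi(\lambda_i^+))^+$. By convexity,
$$\tilde S_{N-i+1}(\varphi(\lambda_{i-1}))\le\int_{\lambda_i^+}^1\bar F\varphi'\,dy+e_i+\mathbb E_Q\big[\tilde S_{N-i}(\varphi(\lambda_i))\mid\beta_{i-1}\big].$$
Iterate this inequality, starting from $V_N(b;\tilde w)\le b\varphi(\lambda_0)+\tilde S_N(\varphi(\lambda_0))$. Using $b\varphi(\lambda_0)=r\sum_i\mathbb E_Q\varphi(\lambda_{i-1})$ and $v(r;\tilde w)=\int_{x^*}^1\bar F\varphi'+r\varphi(x^*)$, we obtain
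$$V_N(b;\tilde w)\le Nv(r;\tilde w)+\mathbb E_Q\Phi(\varphi')+2\|\varphi''\|.\tag{6}$$

**Step 3: Moments of the likelihood ratio.** Place a smooth bump of radius $\Delta/4$ and height $h_j$ at each $w_j$. Their sum $f$ satisfies $f(0)=0$, $f(w_j)=h_j$ and
$$\|f'\|,\ \|f''\|\le\varepsilon:=C\|h\|/\Delta^2.$$
For $\varphi(x)=x+zf(x)$, the density of $Q$ is
$$L(z)=\prod_{i=1}^N\big(1-\kappa_i(z)D_i\big),\qquad D_i=\lambda_i-\lambda_{i-1},\qquad\kappa_i(z)=\frac{z\,f[\lambda_i^-,\lambda_{i-1},\lambda_i^+]}{1+z\,f[\lambda_i^-,\lambda_i^+]}.$$
Here brackets denote divided differences, and $\kappa_i=0$ if $\sigma_i=0$. Indeed, when $\sigma_i>0$,
$$\frac{\tilde p_i}{p_i}=\frac{\varphi[\lambda_i^-,\lambda_{i-1}]}{\varphi[\lambda_i^-,\lambda_i^+]},\qquad\frac{1-\tilde p_i}{1-p_i}=\frac{\varphi[\lambda_{i-1},\lambda_i^+]}{\varphi[\lambda_i^-,\lambda_i^+]}.$$

Let $k=2+\log N$ and $z_0=1/(20k\varepsilon)$. On the complex disc $|z|\le z_0$, the function $L$ is holomorphic and $|\kappa_i|\le1/(20k)$. For complex $|y|\le1/(20k)$,
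$$|1-y|^k\le e^{-k\,\mathrm{Re}\,y+k|y|^2/2}\le1-k\,\mathrm{Re}\,y+2k^2|y|^2.$$
Thus $|1-\kappa_iD_i|^k\le1+g_iD_i+D_i^2/200$, with $g_i$ predictable and $|g_i|\le1/20$. It follows that
$$\mathbb E\big[|1-\kappa_iD_i|^k(2-\lambda_i^2)\mid\beta_{i-1}\big]\le2-\lambda_{i-1}^2-\sigma_i^2\Big(1-\frac3{20}-\frac1{100}\Big)\le2-\lambda_{i-1}^2.$$
Iterating gives $\mathbb E|L(z)|^k\le2$.

**Step 4: The second difference.** Let $\Psi(z)=\mathbb E[L(z)\Phi(1+zf')]$. By Hölder's inequality and (5), for $|z|\le z_0$,
$$|\Psi(z)|\le2\cdot2^{1/k}(2N)^{1/k}(\mathbb E\,\Xi)^{1-1/k}\le C\sqrt N.$$
If $z_0\ge2$, Cauchy's estimates give $|\Psi(1)+\Psi(-1)-2\Psi(0)|\le C\sqrt N/z_0^2$. In this case $\varepsilon\le1/80$, so (6) applies to $\varphi(x)=x\pm f(x)$. By (3), (4) and (6), the second difference in the lemma is at most $C\sqrt N/z_0^2+1$.

If $z_0<2$, then (1), (3) and (5) bound it by $\sqrt N/2\le2\sqrt N/z_0^2$. Substituting the value of $z_0$ completes the proof. ∎

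## C Proof of Lemma 3: Errors on Rare Contexts

We may assume $0<\eta\le T^{-1/2}$, since the claim is otherwise trivial. Write $m,m'$ for the two price functions and $W'=w'_{X_1}$. Put $\delta=\alpha/(2J)$, $\zeta=T^{-4}$ and $s_0=\lceil8\delta^{-2}\log T\rceil$. For $T\ge T_0$, we have $\eta\le\delta/4$ and $s_0\le\sqrt T$.

**Step 1: Two lines on which the prices nearly agree.** The intervals $[\mathbb P\{W>x\},\mathbb P\{W\ge x\}]$, for $x$ in the range of $W$, cover $[0,1]$. There are at most $J$ of them. Hence there are $r_1\in[\alpha,2\alpha]$, $r_2\in[1-2\alpha,1-\alpha]$ and $x_1,x_2$ such that
$$\mathbb P\{W>x_i\}\le r_i-\delta,\qquad\mathbb P\{W\ge x_i\}\ge r_i+\delta.$$
The same holds for $W'$ with $3\delta/4$ in place of $\delta$. For $s\ge s_0$, Lemma 1 and Hoeffding's inequality give
$$m_s(b),\,m'_s(b)\le x_i+\zeta\ \text{ if }b\ge r_is-1;\qquad m_s(b),\,m'_s(b)\ge x_i-\zeta\ \text{ if }b\le r_is+1.\tag{7}$$

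**Step 2: Comparison between the lines.** Let $a=\eta\sqrt T\le1$ and $\varphi(x)=x+ax(1-x)$. On $[0,1]$, we have $\varphi(x)\ge x$ and $0\le\varphi'\le2$. We claim that, for $s_0\le s\le T$ and $r_1s-1\le b\le r_2s+1$,
$$m'_s(b)\le\varphi(m_s(b))+e_s,\qquad e_s=\eta s_0+2\zeta+(s-s_0)\Big(4\zeta+\frac{\eta}{\alpha^2\sqrt T}\Big).\tag{8}$$
The median recursion gives $\|m_s-m'_s\|\le\eta s$, which proves (8) at $s_0$. By (7), it also holds whenever $b$ is within $1$ of $r_1s$ or $r_2s$.

For the induction step, it remains to consider $r_1(s+1)\le b\le r_2(s+1)$. Put
$$x=m_s(b),\qquad y=m_s(b-1),\qquad Z=\mathrm{med}\{x,W,y\}.$$
With probability at least $1-\eta$, we have $W'=W\le\varphi(W)$. The induction hypothesis therefore gives
$$\begin{aligned}m'_{s+1}(b)&\le\mathbb E\,\mathrm{med}\{\varphi(x),W',\varphi(y)\}+e_s\\&\le\mathbb E\varphi(Z)+2\eta(y-x)+e_s\\&=\varphi(m_{s+1}(b))-a\,\mathrm{Var}(Z)+2\eta(y-x)+e_s.\end{aligned}$$
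By (7), $Z\ge y-\zeta$ when $W\ge x_1$, and $Z\le x+\zeta$ when $W\le x_2$. Each event has probability at least $\alpha$. Thus $\mathrm{Var}(Z)\ge\alpha^2d^2$, where $d=(y-x-2\zeta)^+$, and
$$2\eta(y-x)-a\,\mathrm{Var}(Z)\le4\zeta+2\eta d-a\alpha^2d^2\le4\zeta+\frac{\eta^2}{a\alpha^2}.$$
This proves (8).

In the range of the lemma, (8) gives $m'_s(b)-m_s(b)\le a/4+e_T\le2\alpha^{-2}\eta\sqrt T+T^{-2}$. Exchanging $w$ and $w'$ gives the other direction. ∎

## D Proof of Theorem 1: Lower Bound

We choose constants $\kappa,L,L_1,c_*$ in this order, and then take $\gamma_0$ sufficiently small. Write $q=q_1$. All binomial estimates below are uniform in $\gamma$, since $q_1$ and $q_2$ stay bounded away from $0$ and $1$.

We first normalize the rewards. Let $\xi=\epsilon/(1-2\epsilon)\in[\epsilon,1/6]$ and
$$w^i=(1,x_i,0),\qquad x_0=1/2,\quad x_1=1/2-\xi.$$
The means in instance $i$ are $\theta_i+(3/4-\theta_i)w^i$. Some optimal rule for $w^i$ spends the entire budget, because the price is zero when $b_t>s$. Hence, by Lemma 1,
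$$R_i\ge\tfrac38\,r_i,\qquad r_i:=\mathbb E_i\sum_t\ell_t(w^i).$$
We may assume $r_0\le c_*\epsilon^2/\gamma$ with $c_*\le1$, since otherwise alternative 1 holds.

**Step 1: Budgets at which the oracles disagree.** Let $N=\lfloor\kappa^2/\gamma^2\rfloor$ with $\kappa\le1/2$, and write $m^i_s=m_s(\cdot\,;w^i)$. Define $\nabla f(b)=f(b-1)-f(b)$ and $P=I+q\nabla$. Lemma 1 gives $m^i_{s+1}=Pm^i_s+\gamma\nabla(m_s^i\wedge x_i)$, and therefore
$$m^i_s=P^sm_0+\gamma\sum_{k<s}P^{s-1-k}\nabla(m^i_k\wedge x_i).\tag{9}$$
The operator $P^k$ is convolution with the $\mathrm{Bin}(k,q)$ mass function, which is unimodal with maximum at most $C/\sqrt{k+1}$. Thus $\|P^k\nabla f\|\le C\|f\|/\sqrt{k+1}$.

For small $\kappa$ and all $s\le N$, we claim that
$$|m^0_s(b)-\mathbb P\{\mathrm{Bin}(s,q)\ge b\}|\le\tfrac1{12},\qquad\|m_s^0-m_s^1\|\le\tfrac\xi4,\qquad\|\nabla m_s^0\|\le\tfrac C{\sqrt{s+1}}.\tag{10}$$
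The first bound holds because the last term of (9) has norm at most $C\gamma\sqrt s\le C\kappa$. The second follows by induction: if it holds for $k<s$, then $\|m_k^0\wedge x_0-m_k^1\wedge x_1\|\le\xi$, and (9) gives $\|m^0_s-m_s^1\|\le C\kappa\xi$.

For the third, let $A=\max_{s\le N}\sqrt{s+1}\,\|\nabla m_s^0\|$. Apply $\nabla$ to (9), and use
$$0\le\nabla(m_k^0\wedge x_0)\le\nabla m_k^0,\qquad\sum_{k<s}\big((s-k)(k+1)\big)^{-1/2}\le4.$$
This gives $A\le C+C\kappa A$, so $A$ is bounded.

For $N/2\le s\le N$, define the integer interval
$$I_s=\{b:\ \tfrac12-\tfrac\xi2\le m_s^0(b)\le\tfrac12-\tfrac\xi4\}.$$
By (10),
$$x_0-m_s^0(b)\ge\epsilon/4\quad\text{and}\quad m_s^1(b)-x_1\ge\epsilon/4\qquad(b\in I_s).\tag{11}$$
On $I_s$, the binomial tail in (10) lies in $[1/3,2/3]$. Chebyshev's inequality then gives $|b-qs|\le\sqrt N$.

The function $m_s^0$ falls from $1$ to $0$ in steps of at most $C/\sqrt N$, and $\epsilon\sqrt N\ge c\gamma^{-1/2}$ is large. Hence there is an integer $H$, with $c\epsilon\sqrt N\le H\le\sqrt N$, such that each $I_s$ contains $3H$ consecutive integers. Let $I'_s$ be the middle $H$ of them.

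**Step 2: The budget in the early rounds.** Let $N'=\min\{T,\lceil L/\gamma^2\rceil\}$ with $L\ge1$, so that $N'\ge4N$. Let $t'=T-N'+1$ and
$$\mathcal E_1=\{q_1(s+1)\le b_t\le q_2(s+1)\text{ for all }t\le t'\}.$$
We show that $\mathbb P_0(\mathcal E_1)\ge1/2$ for large $L$. This is trivial if $N'=T$, so assume $N'\ge L/\gamma^2$.

Under ALP, the budget $b$ with $\tau$ rounds left is hypergeometric with mean $\rho\tau$, and the expected reward in that round is $\mathbb Ev(b/\tau;w^0)$ [2, Section 3.2]. By Hoeffding's inequality, $\mathbb P\{|b/\tau-\rho|>y\}\le2e^{-2y^2\tau}$. The function $v(\cdot\,;w^0)$ has slopes $1,\frac12,0$, with breaks at $\rho\pm\gamma/2$. Therefore
$$Tv(\rho;w^0)-V_T(B;w^0)\le\sum_{\tau\ge1}\int_{\gamma/2}^\infty e^{-2y^2\tau}dy\le\int_{\gamma/2}^\infty\frac{dy}{2y^2}=\frac1\gamma.$$

Now return to the given algorithm. Let $\Lambda$ be the number of skipped arrivals of context 1, plus the budget not spent on contexts 1 and 2. Since $Tv(\rho;w^0)=(q_1T+B)/2$,
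$$\tfrac12\mathbb E_0\Lambda=Tv(\rho;w^0)-V_T(B;w^0)+r_0\le2/\gamma.$$
Consider the first round in which the condition in $\mathcal E_1$ fails, with $\tau\ge N'$ rounds left. Let $Y_1,Y_2$ count the arrivals of contexts 1 and 2 in those rounds. If $b_t<q_1\tau$, then $\Lambda\ge(Y_1-q_1\tau)^+$. If $b_t>q_2\tau$, then $\Lambda\ge(q_2\tau-Y_1-Y_2)^+$. In both cases the conditional mean of $\Lambda$ is at least $c\sqrt\tau$. Thus $\mathbb P_0(\mathcal E_1^c)\le C/\sqrt L$, and we fix $L$ to make this at most $1/2$.

**Step 3: Visits of a virtual budget.** Set $\tilde b_{t'}=b_{t'}$ and $\tilde b_{t+1}=\tilde b_t-Z_t$, where
$$Z_t=\mathbf 1(X_t=1)+a_t\mathbf 1(X_t=2).$$
Let $M$ count the rounds with $N/2\le s\le N$ and $\tilde b_t\in I'_s$. Condition on a history before $t'$ in $\mathcal E_1$, so that $|\tilde b_{t'}-qN'|\le C\sqrt N$.

First let the $Z_t$ have the i.i.d. Bernoulli$(q)$ law $\nu$. In the rounds counted by $M$, we have $2N\le t-t'\le CN$, and each point of $I'_s$ is within $C\sqrt N$ of the mean of $\tilde b_t$. The de Moivre–Laplace local limit theorem gives $\mathbb E_\nu M\ge cH\sqrt N$. By the Markov property,
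$$\mathbb E_\nu M^2\le\Big(1+2\sum_{k=1}^N\frac{CH}{\sqrt k}\Big)\mathbb E_\nu M\le CH\sqrt N\,\mathbb E_\nu M.$$
The Paley–Zygmund inequality gives $\nu\{M\ge c_0\epsilon N\}\ge2c_0$ for a constant $c_0>0$. By Kolmogorov's maximal inequality, for large $L_1$ the event
$$\mathcal E_2=\{M\ge c_0\epsilon N\}\cap\{|\tilde b_t-qs|\le L_1\sqrt N\text{ for all }t\ge t'\}$$
has $\nu(\mathcal E_2)\ge c_0$.

Under the actual conditional law $\mu$, each $Z_t$ has success probability in $[q,q+\gamma]$ given the preceding ones. Hence
$$\mathbb E_\mu(d\nu/d\mu)^2\le(1+C\gamma^2)^{N'}\le C.$$
By Cauchy–Schwarz, $\mu(\mathcal E_2)\ge c_0^2/C$. Thus $\mathbb P_0(\mathcal E_1\cap\mathcal E_2)\ge c_1$ for a constant $c_1>0$.

**Step 4: Visits of the actual budget.** Let $L_2=2(L_1+1)$. Call a round *active* if it and all earlier rounds satisfy
$$s\ge N/2,\qquad q_1s-L_2\sqrt s\le b_t\le q_2s+L_2\sqrt s.$$
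In an active round, Part 3 of Lemma 1 with $x=1/2$ and the Berry–Esseen theorem give
$$m_s^0(b_t)\ge\tfrac12\mathbb P\{\mathrm{Bin}(s,q_2)\ge b_t\}\ge c,\qquad1-m_s^0(b_t)\ge\tfrac12\mathbb P\{\mathrm{Bin}(s,q_1)<b_t\}\ge c.$$
Let $D$ count the active rounds in which context 1 is skipped or context 3 is served. Let $D_3$ count those of the second kind. Then
$$r_0\ge c\,\mathbb E_0D\ge c\,\mathbb E_0D_3.\tag{12}$$
Also $D_3\le N_{\rm low}$, since active rounds have $b_t\le(\rho+C\gamma)s$.

As $H\ge c\epsilon/\gamma$, Markov's inequality gives $\mathbb P_0\{D\ge H\}\le Cc_*$. Fix $c_*$ to make this at most $c_1/2$.

On $\mathcal E_1\cap\mathcal E_2\cap\{D<H\}$, every round with $s\ge N/2$ is active. For $t\le t'$, this follows from $\mathcal E_1$. For later $t$, it follows by induction: if the earlier rounds are active, then $|b_t-\tilde b_t|\le D<H\le\sqrt N$, so $|b_t-qs|\le L_2\sqrt s$. Moreover, $\tilde b_t\in I'_s$ then implies $b_t\in I_s$. Thus, with $\mathbb P_0$-probability at least $c_1/2$, at least $c_0\epsilon N$ active rounds have $b_t\in I_s$.

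**Step 5: Change of measure.** Include the algorithm's random seed in its history. Among the active rounds with $s\le N$ and $b_t\in I_s$, let $M_0$ count those in which it would skip context 2, and $M_1$ those in which it would serve context 2. These choices are determined before $X_t$ arrives. By (11),
$$r_i\ge(\gamma\epsilon/4)\,\mathbb E_iM_i,\qquad i=0,1.\tag{13}$$
Both counts are functions of the history stopped before the first inactive round. By the chain rule, the Kullback–Leibler divergence between the two laws of this history is
$$\mathbb E_0D_3\cdot\mathrm{kl}(\tfrac14,\tfrac14+\epsilon)\le6\epsilon^2\,\mathbb E_0D_3.$$
If $3\epsilon^2\mathbb E_0D_3>(c_1/4)^2$, alternative 2 follows from (12) and $D_3\le N_{\rm low}$.

Otherwise, Pinsker's inequality bounds the total variation distance by $c_1/4$. Step 4 then gives
$$\mathbb P_0\{M_0\ge c_0\epsilon N/2\}+\mathbb P_1\{M_1\ge c_0\epsilon N/2\}\ge c_1/4.$$
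By (13), $r_0+r_1\ge c\gamma\epsilon^2N\ge c\epsilon^2/\gamma$, which gives alternative 1. ∎

## E Proof of Theorem 2: Regret of EP

Draw the first $n$ rewards of every context-action pair in advance, and reveal them as they are used. Let $\bar w_j$ be the largest of the $K$ sample means under context $j$. Given these samples, the contexts are still i.i.d., and the decisions of EP depend on no other rewards. In every round $\hat w\le\bar w$, with equality on closed contexts.

Let $\mathcal G$ be the event that all sample means are within $\Delta/4$ of their expectations. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2JK/T$. Writing the expected reward as $\mathbb E\sum_tu_{X_t,A_t}$, where $A_t$ is the action taken, we see that $\mathcal G^c$ contributes at most $2JK$ to the regret.

In Steps 1–4, we condition on samples in $\mathcal G$. Then $\bar w$ has the same ordering as $u^*$, and Lemma 2 applies with $w=\bar w$ and $h=u^*-\bar w$. Closed contexts are served with their best actions. The conditional regret is therefore at most
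$$JKn+\mathbb E\sum_t\ell_t(u^*).$$

**Step 1: Properties of the four rules.** The budget is positive for $t\le\alpha T$, so every arrival of an open context in these rounds is sampled. Hence $\mathbb E\sum_{t\le\alpha T}\eta_t\le JKn$. Since $\eta_t$ is nonincreasing,
$$\mathbb E\sum_{t\le T}\eta_t\le CJKn.\tag{14}$$
For a closed context $j$ and each $w\in\{u^*,\bar w,\hat w\}$,
$$\mathbb P\{W>w_j\}\le\hat q_j^-+\eta_t,\qquad\mathbb P\{W\ge w_j\}\ge\hat q_j^+.$$
By Lemma 1 and Hoeffding's inequality, a decision made by rule 2 or 3 has loss at most $T^{-2}$ for each of these vectors.

Rule 4 applies only if $s\ge1$ and
$$\hat q_j^->b_t/s-\eta_t-\sqrt{\log T/s},\qquad\hat q_j^+<b_t/s+\sqrt{\log T/s}.$$
The total probability $\omega_t$ of the contexts to which it applies therefore satisfies
$$\omega_t<\eta_t+2\sqrt{\log T/s}.\tag{15}$$

**Step 2: Loss under $\bar w$.** For $t\le\alpha T$, we have $s\ge T/2$ and $2\alpha\le b_t/s\le1-2\alpha$. The loss of rule 4 under $\bar w$ is at most $|m_s(b_t;\bar w)-m_s(b_t;\hat w)|$, which is also at most $1$. By (15) and Lemma 3,
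$$\mathbb E[\ell_t(\bar w)\mid\text{past}]\le2\eta_t+T^{-2}+C\sqrt{\log T/T}\,\big(\eta_t\sqrt T+T^{-2}\big).$$

For $t>\alpha T$, both $\hat w$ and $\eta_t=\eta$ are frozen. Rules 1 and 4 have zero loss under $\hat w$, so EP is within $1/T$ of optimal for $\hat w$ over these rounds. Replacing $\hat w$ by $\bar w$ raises the optimum by at most $\eta$ per round, and does not lower the value that EP collects. By Lemma 1 and (14),
$$\mathbb E\sum_{t\le T}\ell_t(\bar w)\le CJKn\sqrt{\log T}.\tag{16}$$

**Step 3: Loss before the last $T_1$ rounds.** These rounds exist only if $T_1<T$, and they have $s\ge4\pi_{\min}^{-2}\log T$. By (15), $\omega_t<\eta_t+\pi_{\min}$. Each of $\omega_t$ and $\eta_t$ is either zero or at least $\pi_{\min}$, so $\omega_t\le2\eta_t$. Therefore
$$\mathbb E\sum_{t\le T-T_1}\ell_t(u^*)\le\mathbb E\sum_t(3\eta_t+T^{-2})\le CJKn.$$

**Step 4: Loss in the last $T_1$ rounds.** Condition also on the history before these rounds. Let $b$ be the remaining budget, and $n_j$ the expected number of times that EP serves context $j$ in them. The function
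$$\mathcal R(w)=V_{T_1}(b;w)-\sum_jn_jw_j$$
is nonnegative on $[0,\infty)^J$. Since $2\bar w-u^*\ge0$, Lemma 2 gives
$$\mathcal R(u^*)\le\mathcal R(u^*)+\mathcal R(2\bar w-u^*)\le2\mathcal R(\bar w)+C\big(1+\Delta^{-4}\|\bar w-u^*\|^2\sqrt{T_1}\log^2T\big).$$
By Lemma 1, $\mathcal R(u^*)$ is the expected loss in these rounds, and $\mathbb E\mathcal R(\bar w)$ is bounded by (16).

**Step 5: Averaging over the samples.** On $\mathcal G$, $\bar w_j$ is the sample mean of action $k_j^*$. Hence $\mathbb E[\|\bar w-u^*\|^2\mathbf 1(\mathcal G)]\le J/(4n)$. Collecting all terms,
$$R_{\rm EP}(T,B)\le CJKn\sqrt{\log T}+\frac{CJ\sqrt{T_1}\log^2T}{n\Delta^4}\le CJK\Delta^{-2}\,T_1^{1/4}\log^{3/2}T.$$
The theorem follows from $T_1^{1/4}\le C\min\{T^{1/4},\pi_{\min}^{-1/2}\}\log^{1/4}T$. ∎
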